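# The Randomness Cost of Expected Sample Complexity in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected sample complexity of a bandit policy is the expected number of rounds in which its action distribution is more than $\epsilon$-suboptimal. Sukenik and Merlis (2026) proved that no deterministic policy keeps it finite on all Bernoulli bandits and for all $\epsilon$. We ask how many random bits are needed during the first $T$ rounds, and give matching upper and lower bounds. When $\epsilon$ is known, the answer is an explicit constant times $\ln T$. When $\epsilon$ is unknown, $\omega(\ln T)$ bits are necessary and sufficient. An instance-dependent bound $O(\epsilon^{-\alpha})$ with $\alpha>1$ costs order $\ln T\ln\ln T$ bits, and the optimal order $1/\epsilon$ costs order $\ln^2T$. We find the exact constants in both cases, including the whole Pareto frontier in the second. Instance-independent bounds cost much more. The rate $\epsilon^{-\alpha}$ with $\alpha>2$ requires $\Theta((\ln T)^{\alpha/(\alpha-2)})$ bits, while the minimax rate $\epsilon^{-2}$ requires $\Theta(T)$ bits, even on an instance whose arms are all identical.

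## 1 Introduction

In the stochastic multi-armed bandit problem, randomization is usually optional. Deterministic algorithms attain the optimal expected regret, as well as near-optimal high-probability bounds on the number of mistakes.

The *approximately correct in expectation* (ACE) framework of Sukenik and Merlis (2026) is an exception. It asks that the expected number of $\epsilon$-suboptimal rounds be finite, either for a given $\epsilon$ or for every $\epsilon$ (U-ACE). They show that this forces randomization. Their algorithms, an $\epsilon$-greedy hybrid and Thompson sampling, randomize in all but finitely many rounds. This leaves open how much randomness the framework needs, and whether better guarantees need more of it.

We measure randomness by the total entropy $H_T$ of the first $T$ action distributions. Up to three bits, this is the expected number of fair coin flips needed to run the policy. Write $\lambda_a$ for the Lai–Robbins exploration rate of a suboptimal arm $a$. Our results for Bernoulli bandits are as follows.

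| Requirement on the expected sample complexity | Optimal growth of $H_T$ |
|---|---|
| finite for a known $\epsilon$ | $\kappa_\epsilon(\nu)\ln T$ |
| finite for every $\epsilon$ | any $\omega(\ln T)$ |
| $O(\epsilon^{-\alpha})$ on each instance, $\alpha>1$ | $\frac{\sum_a\lambda_a}{\alpha-1}\ln T\ln\ln T$ |
| at most $(C+o(1))/\epsilon$ on the instance $\nu$ | $D_\nu(C)\ln^2T$ |
| $O(\epsilon^{-\alpha})$ uniformly over instances, $\alpha>2$ | $\Theta((\ln T)^{\alpha/(\alpha-2)})$ in the worst case |
| $O(\epsilon^{-2})$ uniformly over instances | $\Theta(T)$ in the worst case |

The constants $\kappa_\epsilon(\nu)$ and $D_\nu(C)$ are explicit and are attained by policies that do not know the instance.

The lower bounds share one argument. An ACE policy must keep pulling bad arms. A pull made with probability $p$ adds about $1/p$ rounds to the sample complexity at levels of order $p$, and it adds about $\ln(1/p)$ to the entropy. A sample complexity bound therefore limits the number of pulls that are cheap in entropy, and the remaining pulls must be paid for with random bits.

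## 2 Related Work

The closest work is Sukenik and Merlis (2026). Besides the impossibility result for deterministic policies, they prove a worst-case lower bound of $\Omega(K/\epsilon^2)$ and an instance-dependent lower bound of order $1/\epsilon$ for consistent U-ACE policies. For Thompson sampling, they prove upper bounds of $O(K^3/\epsilon^2)$ in the worst case and of order $\ln(1/\epsilon)/\epsilon$ on each instance. They do not quantify randomness. The earlier Uniform-PAC (Dann et al., 2017) and uniform last-iterate (Liu et al., 2024) frameworks allow a fixed failure probability, and deterministic algorithms satisfy both.

The correspondence between entropy and coin flips is due to Knuth and Yao (1976), and we use the interval algorithm of Han and Hoshi (1997). Entropy has been studied as a strategic resource in repeated games (Neyman and Okada, 2000; Gossner and Vieille, 2002), where it protects a player from an opponent. In bandits, Gore and Kalyanakrishnan (2026) consider Thompson sampling with finitely many random bits, in a study of regret for algorithms restricted to local indices. Chen and Lu (2026) show that near-minimax regret forces large fluctuations in the pull counts. Their result also covers deterministic policies, whose entropy is zero. We know of no earlier quantitative bounds on the randomness needed for sample complexity guarantees.

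Our lower bounds use the change of measure of Lai and Robbins (1985). The divergence $d(\mu_a,\mu^*+\epsilon)$ in our known-$\epsilon$ constant appears in the lenient regret bounds of Merlis and Mannor (2021). Our algorithms build on UCB and decaying $\epsilon$-greedy exploration (Auer et al., 2002), KL confidence intervals (Garivier and Cappé, 2011), and plug-in exploration rates (Combes et al., 2017). Mixing an exploratory action with a safe one to control each round is also a known device; see Fiegel et al. (2025).

## 3 Setting

### 3.1 Multi-Armed Bandits and the ACE Framework

Fix $K\ge2$, and let $\mathcal E$ be the class of $K$-armed Bernoulli instances with means in $(0,1)$. Several arms may be optimal. For $\nu\in\mathcal E$, write $\mu_a$ for the means, $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$. The smallest positive gap is $\Delta_{\min}$.

Let $\mathcal F_{t-1}$ be generated by the actions and rewards before round $t$. A policy draws $A_t$ from an $\mathcal F_{t-1}$-measurable distribution $\pi_t$. We denote by $n_t(a)$ and $\hat\mu_t(a)$ the number of pulls and the empirical mean of $a$ before round $t$, with $\hat\mu_t(a)=0$ for an unpulled arm. Ties are broken by index. The policy gap and the sample complexity are
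$$\Delta_{\pi_t}=\sum_a\pi_t(a)\Delta_a,\qquad N_\epsilon=\sum_{t\ge1}\mathbf 1\{\Delta_{\pi_t}>\epsilon\}.$$

**Definition 1** (Sukenik and Merlis, 2026). A policy is *$\epsilon$-ACE* on $\mathcal E$ if $\mathbb E_\nu N_\epsilon<\infty$ for every $\nu\in\mathcal E$. It is *U-ACE* on $\mathcal E$ if this holds for every $\epsilon>0$.

Both terms refer to the whole class $\mathcal E$ throughout. Let $d(x,y)$ be the Bernoulli KL divergence, with $d(x,y)=\infty$ for $x<1\le y$. For a suboptimal arm, define
$$\lambda_a^\epsilon=\frac1{d(\mu_a,\mu^*+\epsilon)},\qquad\lambda_a=\lambda_a^0 .$$
Both are set to zero for optimal arms. Instance-dependent statements concern instances with at least one suboptimal arm.

### 3.2 Policy Entropy and Random Bits

Let $\mathrm{Ent}$ denote Shannon entropy in nats, and let $h(p)=\mathrm{Ent}(p,1-p)$.

**Definition 2.** The *policy entropy* up to round $T$ is
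$$H_T(\pi,\nu)=\mathbb E_\nu\sum_{t\le T}\mathrm{Ent}(\pi_t)=\mathbb E_\nu\sum_{t\le T}\ln\frac1{\pi_t(A_t)}.$$

An *implementation* of $\pi$ is a deterministic procedure, with unlimited memory, that reads fair bits from a tape and satisfies $\Pr(A_t=a\mid\mathcal F_{t-1})=\pi_t(a)$. Let $B_T$ be the number of bits it has read by round $T$.

**Claim 1.** *Every implementation has $\mathbb EB_T\ge H_T/\ln2$. Every policy has an implementation with $\mathbb EB_T\le H_T/\ln2+3$ for all $T$ and $\nu$.*

This is the classical correspondence, and Appendix A.2 gives the proof in our setting.

## 4 Properties of (U-)ACE Policies

We first show that ACE forces logarithmic exploration, without any consistency assumption.

**Lemma 1.** *If $\pi$ is $\epsilon$-ACE, then $\liminf_T\mathbb E_\nu n_{T+1}(a)/\ln T\ge\lambda_a^\epsilon$ for all $\nu$ and $a$. If $\pi$ is U-ACE, the same holds with $\lambda_a$.*

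Next, we count the pulls that cost fewer than $x$ nats over the infinite horizon:
$$F_a(x)=\mathbb E\,\#\{t\ge1:A_t=a,\ \pi_t(a)>e^{-x}\}.$$

**Lemma 2.** *For every policy, every $T$ and every $x>0$, with $\gamma=\Delta_{\min}e^{-x}$,*
$$H_T\ge\sum_a\int_0^\infty\big(\mathbb En_{T+1}(a)-F_a(y)\big)_+\,dy,\tag{1}$$
$$\sum_{a:\Delta_a>0}\Delta_aF_a(x)\le\gamma\,\mathbb EN_\gamma+\int_\gamma^1\mathbb EN_\epsilon\,d\epsilon,\tag{2}$$
$$F_a(x)\ge\mathbb En_{T+1}(a)-Te^{-x}.\tag{3}$$

By (2), the arms share one budget of cheap pulls. By (3), each arm needs a minimum share of that budget, since pulls with probability far below $1/T$ rarely occur by round $T$. Both lemmas are proved in Appendix B.

## 5 Algorithms with Optimal Randomness

### 5.1 Non-Uniform Algorithms

A deterministic optimistic algorithm fails to be ACE because it pulls a bad arm whenever that arm's confidence interval grows too wide. Algorithm 1 collects these samples slightly in advance, in rounds where the bad arm is played with a small probability. We call such a round an *offer*.

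Let $[L_t(a),U_t(a)]=\{y\in[0,1]:d(\hat\mu_t(a),y)\le\rho_t(n_t(a))\}$, where $\rho_t(0)=\infty$ and
$$\rho_t(n)=\frac{\ln t+2\ln\ln(t+2)+2\ln(n+1)}n .$$
Given a leader $g$ and a tolerance $\epsilon_0\ge0$, the *default arm* is
$$b_t=\begin{cases}g&\text{if }L_t(g)+\epsilon_0\ge\max_aU_t(a),\\ \arg\max_aU_t(a)&\text{otherwise.}\end{cases}$$
An offer to arm $a$ plays $a$ with some probability $p$ and plays $b_t$ otherwise. The *mass* of $a$ is the sum of $p$ over all offers to $a$ so far.

> **Algorithm 1: Prepaid Exploration**
>
> **Input:** a tolerance $\epsilon_0\ge0$ and a rule for $p$.
>
> **For** phases $k=1,2,\dots$:
>
> 1. Set $r_k=k^{-1/10}$. From the current empirical means, compute $g=\arg\max_a\hat\mu(a)$ and $\hat\Delta_a=\hat\mu(g)-\hat\mu(a)$. Call $a$ *flagged* if $\hat\Delta_a>5r_k$. Set $\hat\lambda_{a,k}=r_k$ for unflagged arms, and for flagged arms set
> $$\hat\lambda_{a,k}=r_k+1/d\big(\hat\mu(a)+2r_k,\ \hat\mu(g)+\epsilon_0-2r_k\big).$$
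> These values stay fixed during the phase.
> 2. Play $g$ for $k^2$ rounds.
> 3. For each arm $a$ in turn, make offers to $a$ while its mass is below $\sum_{j\le k}\hat\lambda_{a,j}$.
> 4. Play $b_t$ for $\lceil e^k\rceil$ rounds.

When $\epsilon$ is known, we use the rule
$$\epsilon_0=\epsilon,\qquad p=\min\{1,\ \epsilon/(\hat\Delta_a+2r_k)\}.\tag{R1}$$

**Theorem 1.** *Let $\epsilon\in(0,1)$ and*
$$\kappa_\epsilon(\nu)=\sum_{a:\Delta_a>\epsilon}\frac{\Delta_a\,h(\epsilon/\Delta_a)}{\epsilon\;d(\mu_a,\mu^*+\epsilon)}.$$
*Every $\epsilon$-ACE policy has $\liminf_TH_T/\ln T\ge\kappa_\epsilon(\nu)$ on every $\nu$. Algorithm 1 with (R1) is $\epsilon$-ACE and has $H_T/\ln T\to\kappa_\epsilon(\nu)$ on every $\nu$.*

*Proof sketch.* By concavity of the entropy, the cheapest way to pull a bad arm $a$ with policy gap at most $\epsilon$ is to mix it with one optimal arm at weight $p=\epsilon/\Delta_a$. This costs $h(p)/p$ per pull, and Lemma 1 gives the number of pulls. Full proofs are in Appendices C.1 and D. ∎

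In particular, a single random seed of finite entropy cannot make a policy $\epsilon$-ACE, because $H_T$ is at most the entropy of the seed.

### 5.2 Uniform Algorithms

When $\epsilon$ is unknown, the offer probabilities must vanish. Let $q$ be a nonincreasing sequence that tends to zero and satisfies $\frac12u^{-1/\alpha}\le q(u)\le\frac12$ for some $\alpha>1$. In the $u$-th offer to an arm, counted over all phases, use
$$\epsilon_0=0,\qquad p=q(u).\tag{R2}$$

**Theorem 2.**

*(a) Every U-ACE policy has $H_T/\ln T\to\infty$ on every $\nu$. For every function $w(T)\to\infty$, some U-ACE policy has $H_T=o(w(T)\ln T)$ on every $\nu$.*

*(b) Let $\alpha>1$. If a U-ACE policy has $\mathbb E_\nu N_\epsilon=O(\epsilon^{-\alpha})$ as $\epsilon\downarrow0$, then*
$$\liminf_{T\to\infty}\frac{H_T(\pi,\nu)}{\ln T\,\ln\ln T}\ge\frac{\sum_a\lambda_a}{\alpha-1}.$$
*Algorithm 1 with (R2) and $q(u)=\frac12u^{-1/\alpha}$ has this sample complexity and attains this limit on every $\nu$.*

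The constant in (b) diverges as $\alpha\downarrow1$. At $\alpha=1$, the leading constant of the sample complexity starts to matter. Define
$$C(\pi,\nu)=\limsup_{\epsilon\downarrow0}\epsilon\,\mathbb E_\nu N_\epsilon,\qquad D(\pi,\nu)=\limsup_{T\to\infty}\frac{H_T(\pi,\nu)}{\ln^2T}.$$
Let $C^*_\nu=\sum_a\lambda_a\Delta_a$ be the Lai–Robbins constant. For $C\ge C^*_\nu$, let
$$D_\nu(C)=\min\Big\{\frac12\sum_a\frac{\lambda_a}{z_a}\ :\ z_a\ge1,\ \ \sum_a\lambda_a\Delta_az_a\le C\Big\},$$
where $a$ ranges over the suboptimal arms.

For a parameter $\tau>0$, set $\hat z_{a,k}=\max\{1,(\tau/\hat\Delta_a)^{1/2}\}$ for flagged arms and $\hat z_{a,k}=1$ for the others. In the $u$-th offer to $a$, use
$$\epsilon_0=0,\qquad p=\min\{1/2,\ \hat\lambda_{a,k}\hat z_{a,k}/u\}.\tag{R3}$$

**Theorem 3.** *Every U-ACE policy has $C(\pi,\nu)\ge C^*_\nu$ on every $\nu$. If $C(\pi,\nu)$ is finite, then*
$$D(\pi,\nu)\ge D_\nu\big(C(\pi,\nu)\big).$$
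*For each $\tau>0$, Algorithm 1 with (R3) is U-ACE and attains equality on every $\nu$, with*
$$C=\sum_{a:\Delta_a>0}\lambda_a\max\{\Delta_a,\sqrt{\tau\Delta_a}\},\qquad D=\frac12\sum_{a:\Delta_a>0}\lambda_a\min\{1,\sqrt{\Delta_a/\tau}\}.\tag{4}$$
*As $\tau$ varies, these points trace the whole graph of $D_\nu$.*

*Proof sketch.* Write $F_a(x)=\lambda_az_a(x)\,x$. For large $x$, inequalities (2) and (3) give the two constraints in the definition of $D_\nu$. The vector $z(x)$ may vary with $x$, so we average (1) over horizons, uniformly in $\ln\ln T$. This produces the objective $\frac12\sum_a\lambda_a/z_a$. For the upper bound, (R3) makes about $T^{1/z_a}$ offers to $a$ by round $T$, and about $\lambda_az_a\Delta_a/\epsilon$ of all its offers have gap above $\epsilon$. Theorems 2 and 3 are proved in Appendices C and D. ∎

At one end of the frontier, the sample complexity has the optimal constant $C^*_\nu$ and the entropy constant is $\frac12\sum_a\lambda_a$. As the sample complexity is allowed to grow, the arms with the smallest gaps are the first to use less randomness. Once $\tau\ge\max_a\Delta_a$, the frontier is the hyperbola
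$$C\cdot D=\frac12\Big(\sum_{a:\Delta_a>0}\frac{\sqrt{\Delta_a}}{d(\mu_a,\mu^*)}\Big)^2 .$$

### 5.3 Instance-Independent Guarantees

We now require a single sample complexity bound over all of $\mathcal E$. Let $\nu_\epsilon$ be the instance in which arm 2 has mean $\frac12-2\epsilon$ and all other arms have mean $\frac12$.

**Proposition 1.** *Let $\epsilon\le1/8$, and let $M\ge1$ be an integer with $\mathbb E_\nu N_\epsilon\le M$ for all $\nu\in\mathcal E$. If $T\ge36Me^{352M\epsilon^2}$, then $H_T(\pi,\nu_\epsilon)\ge M\ln2$.*

The matching algorithm randomizes only when the optimistic arm has a wide confidence interval.

> **Algorithm 2: Hesitant UCB**
>
> **Input:** a nonincreasing sequence $\delta_t\to0$ with $t^{-1/4}\le\delta_t\le1$.
>
> **For** rounds $t=1,2,\dots$:
>
> 1. Set $w_t(a)=\sqrt{2\ln(et)/\max\{1,n_t(a)\}}$.
> 2. Let $o_t$ maximize $\hat\mu_t(a)+w_t(a)$, and let $c_t$ maximize $\hat\mu_t(a)-w_t(a)$.
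> 3. Play $o_t$ with probability $p_t=\min\{1,\delta_t/w_t(o_t)\}$, and play $c_t$ otherwise.

**Proposition 2.** *Let $t_\epsilon=\min\{t:\delta_t\le\epsilon/4\}$. There is a constant $C_K$, depending only on $K$, such that Algorithm 2 satisfies, for all $\nu$, $\epsilon$ and $T$,*
$$\mathbb EN_\epsilon\le\frac{128K\ln(et_\epsilon)}{\epsilon^2}+C_K,\qquad H_T\le\frac{6K\ln(eT)}{\delta_T^2}.$$

Say that a policy has *rate $m$* if, for some constant $A$, it has $\mathbb E_\nu N_\epsilon\le A\,m(\epsilon)$ for all $\nu\in\mathcal E$ and $\epsilon\in(0,1]$.

**Theorem 4.** *The worst-case entropy $\sup_\nu H_T(\pi,\nu)$ has the following optimal orders. Each lower bound holds for every policy with the given rate, and each upper bound is attained by one. Constants may depend on $K$, $A$ and $m$.*

*(a) For $m(\epsilon)=\epsilon^{-\alpha}$ with $\alpha>2$, the order is $\Theta\big((\ln T)^{\alpha/(\alpha-2)}\big)$.*

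*(b) For $m(\epsilon)=\epsilon^{-2}\ln^j(e/\epsilon)$ with $j\ge1$, the order is $\exp\big(\Theta((\ln T)^{1/j})\big)$.*

*(c) For $m(\epsilon)=\epsilon^{-2}$, the order is $\Theta(T)$. Moreover, on the instance $\nu_0$ with all means equal to $\frac12$, every policy with this rate has*
$$\liminf_{T\to\infty}H_T(\pi,\nu_0)/T>0 .$$

The proofs are in Appendix E. On $\nu_0$ every action is optimal, yet a minimax-rate policy must keep flipping coins at a constant rate. At every horizon $T$, it cannot rule out an instance with a gap of order $T^{-1/2}$ on which it has already used up its deterministic pulls.

## 6 Conclusions and Future Work

We determined how much randomness the ACE framework requires. The cost ranges from logarithmic, when $\epsilon$ is known, to linear, when the minimax rate must hold for all $\epsilon$.

Our exact constants are asymptotic and specific to Bernoulli rewards, and Theorem 4 does not track the dependence on $K$. We also use different algorithms for the instance-dependent and worst-case results. It is open whether one policy can have the minimax rate and also lie on the frontier of Theorem 3 at every instance with a unique optimal arm.

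---

# Supplementary Materials

## A Prerequisites

### A.1 Useful Facts

Rewards are drawn in advance as a table with one i.i.d. row per arm, independently of the policy's randomization. We write $\hat\mu_{a,n}$ for the mean of the first $n$ entries of row $a$.

**Fact 1** (Pinsker, Chernoff and maximal Hoeffding inequalities). We have $d(x,y)\ge2(x-y)^2$, and
$$\Pr\big(n\,d(\hat\mu_{a,n},\mu_a)>x\big)\le2e^{-x},\qquad\Pr\big(\exists n\ge n_0:|\hat\mu_{a,n}-\mu_a|>r\big)\le2e^{-2n_0r^2}.$$

**Fact 2** (Freedman, 1975). A martingale that starts at zero, has increments bounded by 1, and has predictable variation at most $v$ reaches level $x$ with probability at most $\exp(-x^2/(2v+2x/3))$.

**Fact 3.** The function $\phi(p)=h(p)/p$ is continuous and nonincreasing on $(0,1]$, with $\phi(1)=0$ and $\phi(p)\le\ln(e/p)$.

**Fact 4.** Suppose that $\Delta_{\pi_t}\le\epsilon$ implies $\pi_t(a)\ge c>0$. Then the round $\sigma$ of the $n$-th pull of $a$ satisfies $\mathbb E\sigma\le\mathbb EN_\epsilon+n/c$.

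*Proof.* We have $\sigma\le N_\epsilon+c^{-1}\sum_{t\le\sigma}\pi_t(a)$. Since $\{t\le\sigma\}\in\mathcal F_{t-1}$, the sum has expectation $\mathbb E\sum_{t\le\sigma}\mathbf 1\{A_t=a\}\le n$. ∎

### A.2 Proof of Claim 1

Fix the reward table. The set of tapes that produce a given sequence of $T$ actions has measure $\prod_{t\le T}\pi_t(A_t)$. All tapes that agree on the $B_T$ bits read produce the same sequence, so this product is at least $2^{-B_T}$. Taking logarithms and expectations gives the lower bound.

For the upper bound, read the tape as the binary expansion of a uniform $V\in[0,1]$, and set $I_0=[0,1]$. In round $t$, split $I_{t-1}$ into intervals in the proportions $\pi_t$. Read bits until they determine the part $I_t$ that contains $V$, and play the corresponding arm.

Given the table and the actions, $V$ is uniform on $I_T$, and $|I_T|=\prod_{t\le T}\pi_t(A_t)$. We can have $B_T>i$ only if $V$ is within $2^{-i}$ of an endpoint of $I_T$. Hence the conditional expectation of $B_T$ is at most
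$$\sum_{i\ge0}\min\{1,2^{1-i}/|I_T|\}\le\log_2(1/|I_T|)+3.\qquad∎$$

## B Properties of (U-)ACE Policies – Omitted Proofs

### B.1 Proof of Lemma 1

We may assume that $a$ is suboptimal and $\mu^*+\epsilon<1$. Fix $0<\ell<\lambda_a^\epsilon$. Choose $y\in(\mu^*+\epsilon,1)$ and $\theta$ with $\ell\,d(\mu_a,y)<\theta<1$. Let $\nu'$ be $\nu$ with the mean of $a$ changed to $y$. Put $n=\lceil\ell\ln T\rceil$, and let $\sigma$ be the round of the $n$-th pull of $a$.

Under $\nu'$, a policy gap of at most $\epsilon$ implies $\pi_t(a)\ge1-\epsilon/(y-\mu^*)>0$. By Fact 4 and Markov's inequality, $\Pr_{\nu'}(\sigma>T)=O(\ln T/T)$.

The event $\{\sigma>T\}$ depends on row $a$ only through its first $n$ entries. Let $S_n$ be their log-likelihood ratio of $\nu$ to $\nu'$. Then
$$\Pr\nolimits_\nu(\sigma>T)\le\Pr\nolimits_\nu(S_n>\theta\ln T)+T^\theta\Pr\nolimits_{\nu'}(\sigma>T).$$
The first term vanishes because $S_n/n\to d(\mu_a,y)$ under $\nu$, and the second vanishes because $\theta<1$. Thus $\mathbb E_\nu n_{T+1}(a)\ge(1-o(1))\ell\ln T$. Let $\ell\uparrow\lambda_a^\epsilon$. For a U-ACE policy, also let $\epsilon\downarrow0$. ∎

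### B.2 Proof of Lemma 2

Writing each logarithm as an integral gives
$$H_T=\sum_a\int_0^\infty\mathbb E\,\#\{t\le T:A_t=a,\ \pi_t(a)\le e^{-y}\}\,dy.$$
The integrand is nonnegative and at least $\mathbb En_{T+1}(a)-F_a(y)$, which proves (1). It is also at most $Te^{-y}$, which proves (3).

For (2), note that $F_a(x)=\mathbb E\sum_t\pi_t(a)\mathbf 1\{\pi_t(a)>e^{-x}\}$. If a suboptimal arm has probability above $e^{-x}$, then $\Delta_{\pi_t}>\gamma$. Therefore
$$\sum_a\Delta_a\pi_t(a)\mathbf 1\{\pi_t(a)>e^{-x}\}\le\Delta_{\pi_t}\mathbf 1\{\Delta_{\pi_t}>\gamma\}=\gamma\mathbf 1\{\Delta_{\pi_t}>\gamma\}+\int_\gamma^1\mathbf 1\{\Delta_{\pi_t}>\epsilon\}\,d\epsilon.$$
Sum over $t$ and take expectations. ∎

## C Instance-Dependent Lower Bounds – Omitted Proofs

### C.1 Lower Bound in Theorem 1

Call an arm *bad* if $\Delta_a>\epsilon$. We claim that every distribution $P$ on the arms with $\sum_aP(a)\Delta_a\le\epsilon$ satisfies
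$$\mathrm{Ent}(P)\ge\sum_{a\text{ bad}}P(a)\,\phi(\epsilon/\Delta_a).\tag{5}$$
These distributions form a polytope. The left side is concave and the right side is linear, so it suffices to check the vertices.

A vertex is supported on at most two arms, and at least one arm in its support is not bad. If none is bad, (5) is trivial. Otherwise the bad arm $a$ has weight $p\le\epsilon/\Delta_a$, and $\mathrm{Ent}(P)=p\phi(p)\ge p\phi(\epsilon/\Delta_a)$ by Fact 3. This proves (5).

Applying (5) in every round with $\Delta_{\pi_t}\le\epsilon$ yields
$$H_T\ge\sum_{a\text{ bad}}\phi(\epsilon/\Delta_a)\big(\mathbb En_{T+1}(a)-\mathbb EN_\epsilon\big).$$
Lemma 1 now gives the bound. ∎

### C.2 Lower Bounds in Theorem 2

Since $F_a$ is nondecreasing, (1) implies that for every $x>0$,
$$H_T\ge x\sum_{a:\Delta_a>0}\big(\mathbb En_{T+1}(a)-F_a(x)\big).\tag{6}$$
For a U-ACE policy, (2) shows that each $F_a(x)$ in this sum is finite. By Lemma 1, $\liminf_TH_T/\ln T\ge x\sum_a\lambda_a$ for every $x$. This proves the lower bound in (a).

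Under the assumption of (b), inequality (2) gives $F_a(x)=O(e^{(\alpha-1)x})$. For $\xi\in(0,1)$, take $x=(1-\xi)\ln\ln T/(\alpha-1)$, so that $F_a(x)=o(\ln T)$. Apply (6) and Lemma 1, and let $\xi\downarrow0$. ∎

### C.3 Lower Bounds in Theorem 3

Sums in this subsection range over suboptimal arms. Write $C=C(\pi,\nu)$ and $D=D(\pi,\nu)$, and assume $C<\infty$. Fix $\xi\in(0,1)$ and let $\lambda'_a=(1-\xi)\lambda_a$. By Lemma 1 and (2), there is $s_0>0$ such that for all $s\ge s_0$, with $T_s=\lfloor e^s\rfloor$,
$$\mathbb En_{T_s+1}(a)\ge\lambda'_as+1,\qquad\sum_a\Delta_aF_a(s)\le(C+\xi)s.$$
Define $z_a(x)=F_a(x)/(\lambda'_ax)$. Using (3) with $T=T_x$, we get for all $x\ge s_0$ that
$$z_a(x)\ge1,\qquad\sum_a\lambda_a\Delta_az_a(x)\le C_\xi:=\frac{C+\xi}{1-\xi}.\tag{7}$$
Letting $\xi\downarrow0$ in (7) proves $C\ge C_\nu^*$. Also by (7), there is a constant $Z\ge1$ with $z_a(x)\le Z$ for all $a$ and $x\ge s_0$.

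We may assume $D<\infty$, and we enlarge $s_0$ so that $H_{T_s}\le(D+\xi)s^2$ for $s\ge s_0$. Then (1) gives
$$(D+\xi)s^2\ge\sum_a\lambda'_a\int_{s_0}^\infty\big(s-xz_a(x)\big)_+\,dx.$$
Multiply by $s^{-3}$ and integrate over $s\in[s_0,R]$, for $R>Zs_0$. If $x\in[s_0,R/Z]$, then $y=xz_a(x)$ lies in $[s_0,R]$, and
$$\int_y^R\frac{s-y}{s^3}\,ds\ge\frac1{2y}-\frac1R.$$
By Tonelli's theorem and (7),
$$(D+\xi)\ln\frac R{s_0}\ \ge\ \int_{s_0}^{R/Z}\sum_a\frac{\lambda'_a}{2z_a(x)}\,\frac{dx}x-\sum_a\lambda_a\ \ge\ (1-\xi)D_\nu(C_\xi)\ln\frac R{Zs_0}-\sum_a\lambda_a.$$
Letting $R\to\infty$ gives $D+\xi\ge(1-\xi)D_\nu(C_\xi)$. As $\xi\downarrow0$, the minimizers defining $D_\nu(C_\xi)$ stay in a compact set, and each limit point is feasible for $C$. Hence $D\ge D_\nu(C)$.

It remains to identify the graph of $D_\nu$. The value $z_a=\max\{1,\sqrt{\tau/\Delta_a}\}$ minimizes $\Delta_az+\tau/z$ over $z\ge1$. Summing with weights $\lambda_a$ shows that this vector solves the problem defining $D_\nu(C)$ at $C=\sum_a\lambda_a\Delta_az_a$. So the point (4) lies on the graph. Its first coordinate is continuous in $\tau$, equals $C^*_\nu$ for $\tau\le\Delta_{\min}$, and tends to infinity with $\tau$. ∎

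## D Analysis of Algorithm 1

The phase, the masses and the offer probabilities are functions of the observed history. Hence $\pi_t$ is exactly the distribution described in the algorithm. It has entropy at most $h(p)$ in an offer and zero in other rounds.

If all arms are optimal, then $N_\epsilon=0$. So fix $\nu$ with a suboptimal arm. Constants may depend on $\nu$ and on the algorithm's inputs, and all $O(\cdot)$ and $o(\cdot)$ bounds are deterministic.

### D.1 Masses and Phase Lengths

Let $M_{a,k}$ and $u_{a,k}$ be the mass of $a$ and the number of offers to $a$ at the end of phase $k$. For a flagged arm, the two arguments of $d$ in Step 1 differ by at least $r_k$. Pinsker's inequality gives $r_k\le\hat\lambda_{a,k}\le2k^{1/5}$, so
$$k^{9/10}\le\sum_{j\le k}\hat\lambda_{a,j}\le M_{a,k}\le1+\sum_{j\le k}\hat\lambda_{a,j}\le3k^{6/5}.\tag{8}$$

Under (R1), we have $p\ge\epsilon/3$, so $u_{a,k}=O(k^{6/5})$. Under (R2), we have $M_{a,k}\ge u_{a,k}\,q(u_{a,k})$, so
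$$u_{a,k}\le(2M_{a,k})^{\alpha/(\alpha-1)}.\tag{9}$$

Under (R3), we have $\hat\lambda_{a,k}\hat z_{a,k}=O(k^{1/4})$. Let $v=u_{a,k-1}+\lceil2\hat\lambda_{a,k}\hat z_{a,k}\rceil$. The offers with $v<u<u_{a,k}$ have $p=\hat\lambda_{a,k}\hat z_{a,k}/u$. They precede the last offer of the phase, so their total mass is at most $\hat\lambda_{a,k}$. Comparing the harmonic sum with a logarithm gives $u_{a,k}\le(v+1)e^{1/\hat z_{a,k}}$. By induction,
$$u_{a,k}\le O(k^2)\exp\Big(\sum_{j\le k}1/\hat z_{a,j}\Big)\le O(k^2e^k).\tag{10}$$

Thus, under all three rules, every round $t$ of phase $k$ satisfies $e^{k-1}\le t\le O(k^2e^k)$. In such a round,
$$\rho_t(n)\le\frac{k+O(\ln(k+1))+2\ln(n+1)}n.\tag{11}$$
Note also that $\rho_t(n)$ is decreasing in $n$.

### D.2 The Default Arm

Call a round *valid* if $\mu_a\in[L_t(a),U_t(a)]$ for all $a$. By Fact 1 and a union bound over $n$, round $t$ is invalid with probability at most $2K/(t\ln^2(t+2))$. So the expected number of invalid rounds is finite. By Pinsker's inequality,
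$$U_t(a)-L_t(a)\le\sqrt{2\rho_t(n_t(a))}.\tag{12}$$

Let $E_j$ be the event that, for every arm $a$:

- $a$ has been pulled at least $M_{a,j-1}-j^{3/4}$ times before phase $j$;
- $|\hat\mu_{a,n}-\mu_a|\le r_j$ for all $n\ge\sqrt j$.

Apply Fact 2 to the coin flips in the offers to $a$, whose predictable variation is at most $3j^{6/5}$ by (8). Together with Fact 1, this gives $\Pr(\overline{E_j})\le3K\exp(-j^{3/10}/7)$. Hence the events $G_k=\bigcap_{\sqrt k\le j\le k}E_j$ satisfy
$$\sum_kk^c\Pr(\overline{G_k})<\infty\quad\text{for every }c>0.\tag{13}$$

**Lemma 3.** *For all large $k$, the following hold on $G_k$ in phase $k$.*

*(i) The leader $g$ is optimal, and exactly the suboptimal arms are flagged. For every arm, $|\hat\Delta_a-\Delta_a|\le2r_k$, $\hat\lambda_{a,k}=\lambda_a^{\epsilon_0}+o(1)$ and $M_{a,k}=(\lambda_a^{\epsilon_0}+o(1))k$.*

*(ii) The default arm is optimal in every valid round of Steps 3 and 4.*

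*Proof.* Let $\sqrt k\le j\le k$. By (8) and $E_j$, every arm has at least $\sqrt j$ samples at the start of phase $j$. From then on, all empirical means are within $r_j$ of the true means. This gives the statements about $g$, the flags and $\hat\Delta_a$, in every such phase $j$.

For a suboptimal arm, put $\ell(r)=1/d(\mu_a+r,\mu^*+\epsilon_0-r)$. For small $r$ this is nondecreasing in $r$, and it tends to $\lambda_a^{\epsilon_0}$ as $r\downarrow0$, also when $\mu^*+\epsilon_0\ge1$. Monotonicity of $d$ gives
$$r_j+\ell(r_j)\le\hat\lambda_{a,j}\le r_j+\ell(3r_j).$$
For an optimal arm, $\hat\lambda_{a,j}=r_j$. The phases $j<\sqrt k$ contribute $O(k^{3/5})$ to (8). This proves (i).

For (ii), fix a suboptimal arm $a$ and a valid round $t$ in Step 3 or 4. Write $\ell=\ell(r_k)$, which is bounded in $k$. Then
$$n_t(a)\ge(k-\sqrt k-1)(\ell+r_k)-k^{3/4}\ge k\ell+\tfrac12k^{9/10}.$$
By (11), $\rho_t(n_t(a))<1/\ell$ for large $k$, where $1/0=\infty$. Since $\hat\mu_t(a)\le\mu_a+r_k$, it follows that $U_t(a)<\mu^*+\epsilon_0-r_k$.

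After Step 2, we have $n_t(g)\ge k^2$. Validity, (11) and (12) give $L_t(g)\ge\mu^*-O(k^{-1/2})\ge\mu^*-r_k$. Hence $U_t(a)<L_t(g)+\epsilon_0$ for every suboptimal $a$. The default arm is either $g$ or an arm whose upper bound exceeds $L_t(g)+\epsilon_0$, so it is optimal. ∎

**Lemma 4.** *The expected number of rounds in Steps 3 and 4 with $\Delta_{b_t}>\epsilon_0$ and $\pi_t(b_t)\ge\frac12$ is finite.*

*Proof.* It suffices to count valid rounds. The conditions are $\mathcal F_{t-1}$-measurable, so the expected count is at most twice the expected number of these rounds in which also $A_t=b_t$.

In a valid round, $L_t(g)+\epsilon_0\ge\max_aU_t(a)$ implies $\Delta_g\le\epsilon_0$. So if $\Delta_{b_t}>\epsilon_0$, then $b_t$ maximizes $U_t$, and its interval contains both $\mu_{b_t}$ and $\mu^*$. In phase $k$, (11) and (12) then force $n_t(b_t)=O(k)$. Hence the phase contains at most $O(k)$ such pulls. By Lemma 3, it contains none on $G_k$ when $k$ is large. The claim follows from (13). ∎

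### D.3 Upper Bound in Theorem 1

Under (R1), Steps 2 and 3 of phase $k$ have $O(k^2)$ rounds. On $G_k$ with $k$ large, each valid round among them has policy gap zero or $p\Delta_a\le\epsilon$, by Lemma 3. The other phases contribute finitely many such rounds in expectation, by (13). Lemma 4 handles Step 4. So the policy is $\epsilon$-ACE.

Let $p_a=\min\{1,\epsilon/\Delta_a\}$, with $p_a=1$ for optimal arms, and fix $\xi>0$. On $G_j$ with $j$ large, an offer to $a$ in phase $j$ has entropy at most $p\phi(p)\le p(\phi(p_a)+\xi)$. The other phases contribute $O(1)$ in expectation. Round $T$ belongs to a phase numbered at most $k=\lfloor\ln T\rfloor+1$, so
$$H_T\le O(1)+\sum_a(\phi(p_a)+\xi)\,\mathbb EM_{a,k}.$$
By Lemma 3, (8) and (13), $\mathbb EM_{a,k}=(\lambda^\epsilon_a+o(1))k$. Let $\xi\downarrow0$ and note that $\sum_a\phi(p_a)\lambda_a^\epsilon=\kappa_\epsilon(\nu)$. ∎

### D.4 Upper Bounds in Theorem 2

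Under (R2) and (R3), we have $\epsilon_0=0$, and $\pi_t(b_t)\ge\frac12$ throughout Steps 3 and 4. By Lemma 4, the default arm is suboptimal in finitely many rounds in expectation. The same holds for the leader in Step 2, by Lemma 3 and (13). Therefore
$$\mathbb EN_\epsilon\le O(1)+\sum_a\mathbb E\,\#\{\text{offers to }a\text{ with }p\Delta_a>\epsilon\},\tag{14}$$
where the first term does not depend on $\epsilon$. Under (R2), the sum is at most $K\cdot\#\{u:q(u)>\epsilon\}$, so the policy is U-ACE. Again let $k=\lfloor\ln T\rfloor+1$.

For (a), we may assume that $w$ is nondecreasing and at least 1, by replacing it with $\max\{1,\inf_{s\ge T}w(s)\}$. Take $q(u)=\frac12\max\{u^{-1/2},1/w(u)\}$. Every offer up to round $T$ has $p\ge1/(2w(T))$. By Fact 3,
$$H_T\le\ln(2e\,w(T))\sum_a\mathbb EM_{a,k}=o(w(T)\ln T).$$

For (b), take $q(u)=\frac12u^{-1/\alpha}$. Then (14) gives $\mathbb EN_\epsilon=O(\epsilon^{-\alpha})$. By Fact 3 and (9), the offers to $a$ in the first $k$ phases have total entropy at most
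$$M_{a,k}\Big(\frac{\ln(2M_{a,k})}{\alpha-1}+2\Big).$$
On $G_k$, this is at most $(\lambda_a/(\alpha-1)+o(1))\,k\ln k$. Off $G_k$, it is polynomial in $k$, so its contribution to the expectation vanishes by (13). Sum over $a$. ∎

### D.5 Upper Bounds in Theorem 3

Let $z_a=\max\{1,\sqrt{\tau/\Delta_a}\}$ for suboptimal arms and $z_a=1$ for optimal arms. The proof of Lemma 3 shows that, on $G_k$, $\hat z_{a,j}=z_a+o(1)$ uniformly over $\sqrt k\le j\le k$.

**Sample complexity.** Fix a suboptimal arm $a$ and $\xi>0$. Choose $k_0$ so that $\hat\lambda_{a,k}\hat z_{a,k}\le\lambda_az_a+\xi$ on $G_k$ for all $k\ge k_0$. Split the offers to $a$ with $p\Delta_a>\epsilon$ into three groups.

- The phases $k<k_0$ contain a number of offers bounded independently of $\epsilon$.
- In the phases $k\ge k_0$ where $G_k$ holds, such an offer has index $u<\Delta_a(\lambda_az_a+\xi)/\epsilon$. Each index is used only once over all phases.
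- A phase $k\ge k_0$ where $G_k$ fails contains $O(k^{1/4})/\epsilon$ such offers. By (13), their expected total is at most $\xi/\epsilon$ if $k_0$ is large enough.

By (14), the policy is U-ACE. Letting $\epsilon\downarrow0$ and then $\xi\downarrow0$ gives $C(\pi,\nu)\le\sum_a\lambda_a\Delta_az_a$.

**Entropy.** An offer to $a$ in phase $k$ has $p\ge\min\{\frac12,r_k/u_{a,k}\}$. By (10),
$$\ln(e/p)\le\sum_{j\le k}1/\hat z_{a,j}+O(\ln(k+1)).$$
The right side is always $O(k)$, and it is $(1/z_a+o(1))k$ on $G_k$.

The mass added to $a$ in phase $k$ is at most $\hat\lambda_{a,k}$ plus the probability of the last offer. That offer, if there is one, has index $u_{a,k}\ge M_{a,k}\ge k^{9/10}$. Its probability is therefore $O(k^{1/4-9/10})=o(1)$.

By Fact 3, the offers to $a$ in phase $k$ have total entropy at most $(\lambda_a/z_a+o(1))k$ on $G_k$, and at most $O(k^{6/5})$ always. Summing over $k\le\ln T+1$ and using (13) gives $D(\pi,\nu)\le\frac12\sum_a\lambda_a/z_a$.

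Both coordinates are thus at most those in (4). By Appendix C.3, every U-ACE policy has
$$C(\pi,\nu)+2\tau D(\pi,\nu)\ge\sum_a\lambda_a(\Delta_az_a+\tau/z_a).$$
So both upper bounds are equalities. ∎

## E Instance-Independent Guarantees – Omitted Proofs

### E.1 Proof of Proposition 1

Let $\nu'$ be $\nu_\epsilon$ with the mean of arm 2 changed to $\frac12+2\epsilon$. Let $\sigma$ be the round of the $4M$-th pull of arm 2. Under $\nu'$, a policy gap of at most $\epsilon$ implies $\pi_t(2)\ge\frac12$. Fact 4 gives $\Pr_{\nu'}(\sigma>T)\le9M/T$.

The event $\{\sigma>T\}$ depends on row 2 only through its first $4M$ entries. For one entry, the likelihood ratio of $\nu_\epsilon$ to $\nu'$ has second moment under $\nu'$ equal to
$$1+\frac{16\epsilon^2}{1/4-4\epsilon^2}\le e^{88\epsilon^2}.$$
By the Cauchy–Schwarz inequality,
$$\Pr\nolimits_{\nu_\epsilon}(\sigma>T)^2\le e^{352M\epsilon^2}\cdot\frac{9M}T\le\frac14.$$
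Thus $\mathbb E_{\nu_\epsilon}n_{T+1}(2)\ge2M$.

Under $\nu_\epsilon$, a round with $\pi_t(2)>\frac12$ has policy gap above $\epsilon$, so there are at most $M$ such rounds in expectation. Hence at least $M$ pulls of arm 2, in expectation, are made by round $T$ with probability at most $\frac12$. Each contributes at least $\ln2$ to $H_T$. ∎

### E.2 Proof of Proposition 2

Write $\Lambda_t=2\ln(et)$ and $Q_t=\Lambda_t/\delta_t^2$, so that $Q_t$ is nondecreasing. Let $\bar n_t=\max\{1,n_t(o_t)\}$. Then $p_t=\min\{1,\sqrt{\bar n_t/Q_t}\}$ and $\pi_t(o_t)\ge p_t$. For each $n\ge1$, at most $2K$ rounds have both $A_t=o_t$ and $\bar n_t=n$. Therefore, for every nonnegative function $f$,
$$\mathbb E\sum_tp_tf(\bar n_t)\le2K\sum_{n\ge1}f(n).\tag{15}$$

**Entropy.** A round $t\le T$ has positive entropy only if $\bar n_t<Q_T$. In that case, Fact 3 gives $\mathrm{Ent}(\pi_t)\le p_t(1+\frac12\ln(Q_T/\bar n_t))$. Using (15) and $\sum_{n\le Q}\ln(Q/n)\le Q$, we get $H_T\le3KQ_T$, as claimed.

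**Policy gaps.** Here, call a round *valid* if $|\hat\mu_t(a)-\mu_a|\le w_t(a)$ for all $a$. By Hoeffding's inequality, round $t$ is invalid with probability at most $2Kt^{-3}$. In a valid round, both $o_t$ and $c_t$ have mean at least $\hat\mu_t(o_t)-w_t(o_t)\ge\mu^*-2w_t(o_t)$. Hence
$$\Delta_{\pi_t}\le\min\{2w_t(o_t),\ 2\delta_t+\Delta_{c_t}\}.\tag{16}$$

**Rounds before $t_\epsilon$.** Let $Q=16\Lambda_{t_\epsilon}/\epsilon^2$, so that $Q_t\le Q$ for $t<t_\epsilon$. By (16), a valid round $t<t_\epsilon$ with $\Delta_{\pi_t}>\epsilon$ has $\bar n_t\le Q$. It follows that $1\le p_t\sqrt{Q/\bar n_t}$. By (15), the expected number of these rounds is at most
$$2K\sum_{n\le Q}\sqrt{Q/n}\le4KQ=\frac{128K\ln(et_\epsilon)}{\epsilon^2}.$$

**Rounds from $t_\epsilon$ on.** By (16), a valid round $t\ge t_\epsilon$ with $\Delta_{c_t}\le2\delta_t$ has policy gap at most $\epsilon$. So it suffices to bound $\sum_t\Pr(\Delta_{c_t}>2\delta_t)$ in terms of $K$.

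Every round $s\in[t/2,t]$ has $p_s\ge t^{-1/4}\Lambda_t^{-1/2}$. By the multiplicative Chernoff bound, at least $t^{3/4}/(4\sqrt{\Lambda_t})$ of these rounds have $A_s=o_s$, except with probability $\exp(-t^{3/4}/(16\sqrt{\Lambda_t}))$. All of these rounds are valid, except with probability $O(K/t^2)$. Suppose neither exception occurs.

Since $Q_t\le\Lambda_t\sqrt t$, the count above exceeds $K(4Q_t+1)$ once $t$ exceeds a constant depending only on $K$. Then some round $s\in[t/2,t]$ has $n_s(o_s)\ge4Q_t$. For $a=o_s$, both $w_s(a)$ and $w_t(a)$ are at most $\delta_t/2$. Validity of round $s$ gives $\Delta_a\le\delta_t$, and validity of round $t$ gives
$$\mu_{c_t}\ge\hat\mu_t(a)-w_t(a)\ge\mu_a-\delta_t\ge\mu^*-2\delta_t.$$
The exceptional probabilities are summable, with a sum that depends only on $K$. ∎

### E.3 Proof of Theorem 4

**Upper bounds.** For (a) and (b), apply Proposition 2 with
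$$\delta_t=\max\{t^{-1/4},(\ln(et))^{-1/(\alpha-2)}\}\qquad\text{and}\qquad\delta_t=\max\{t^{-1/4},e^{-(\ln t)^{1/j}}\},$$
respectively. These choices give $\ln(et_\epsilon)=O(\epsilon^{2-\alpha})$ and $\ln(et_\epsilon)=O(\ln^j(e/\epsilon))$, and hence the stated rates and entropies.

For (c), Sukenik and Merlis (2026) prove that Thompson sampling with normal priors has $\mathbb EN_\epsilon=O(K^3/\epsilon^2)$ for all $\epsilon>0$ and all instances with rewards in $[0,1]$. Every policy has $H_T\le T\ln K$.

**Lower bounds.** We may assume $A\ge1$. Put $\psi(\epsilon)=A\epsilon^2m(\epsilon)$ and $M=\lceil Am(\epsilon)\rceil$, so that $M\epsilon^2\le2\psi(\epsilon)$.

For (a) and (b), choose $\epsilon$ with $704\,\psi(\epsilon)=\frac12\ln T$. For large $T$, we have $\epsilon\le\frac18$ and $36M\le\sqrt T$. Proposition 1 then gives $H_T(\pi,\nu_\epsilon)\ge M\ln2$. In case (a), $M=\Theta((\ln T)^{\alpha/(\alpha-2)})$. In case (b), $\ln M=\Theta((\ln T)^{1/j})$.

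For (c), we have $\psi\equiv A$. Let $c=72Ae^{704A}$ and $\epsilon=\sqrt{c/T}$. Then $36Me^{352M\epsilon^2}\le T$. For large $T$, Proposition 1 gives
$$H_T(\pi,\nu_\epsilon)\ge\frac{A\ln2}c\,T.$$

To transfer this bound to $\nu_0$, let $Y=T^{-1}\sum_{t\le T}\mathrm{Ent}(\pi_t)$, which lies in $[0,\ln K]$. It depends on row 2 only through its first $T$ entries. For one entry, the likelihood ratio of $\nu_\epsilon$ to $\nu_0$ has second moment $1+16\epsilon^2$ under $\nu_0$. By the Cauchy–Schwarz inequality,
$$\Big(\frac{A\ln2}c\Big)^2\le(\mathbb E_{\nu_\epsilon}Y)^2\le e^{16c}\,\mathbb E_{\nu_0}Y^2\le e^{16c}\ln K\cdot\frac{H_T(\pi,\nu_0)}T.$$
Hence $H_T(\pi,\nu_0)/T$ is bounded away from zero for all large $T$. ∎
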